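\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\title{The Approximation Factor of Greedy Influence Maximization under Independent Cascade and Myopic Feedback Is between $0.42$ and $0.568$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In \emph{adaptive influence maximization}, $k$ seeds of a directed network are chosen one at a time, with the goal of maximizing the expected number of nodes that they influence. We consider the \emph{independent cascade} model with \emph{myopic feedback}, where choosing a seed reveals only which of its outgoing edges transmit influence. D'Angelo, Poddar, and Vinci stated that the non-adaptive and the adaptive greedy algorithm obtain at least $0.316$ and $0.393$ of the adaptive optimum, respectively. They asked to close the gap with the upper bound $\frac{e^2+1}{(e+1)^2}\approx0.607$ of Peng and Chen.

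We narrow this gap from both sides. We construct instances on which both algorithms obtain, in the limit, at most $1-2^{-1/5}e^{-7/10}<0.568$ of the adaptive optimum, and we prove that both always obtain more than $0.42$ of it. The second result needs a new argument, because the proofs of the factors $0.316$ and $0.393$ rely on an inequality that we show to be false. For the adaptive algorithm, the recurrence derived from that inequality fails by an arbitrarily large factor: in the worst case, each greedy algorithm needs $\Theta(k/\varepsilon)$ seeds to reach a $1-\varepsilon$ fraction of the adaptive optimum with $k$ seeds. Our analysis is based on a backward exploration of the live-edge graph, and it implies the factors stated earlier.
\end{abstract}

\section{Introduction}
The Influence Maximization (IM) problem asks for $k$ nodes of a social network, the \emph{seeds}, from which a random diffusion process reaches as many nodes as possible in expectation. In the Independent Cascade (IC) model, each edge transmits influence with its own probability, independently of the other edges. Kempe et al.~\cite{KKT} proved that the expected spread is then monotone and submodular, so that repeatedly adding the seed of largest marginal gain yields a $1-\frac1e$ fraction of the best spread of $k$ fixed seeds.

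Golovin and Krause~\cite{GK} introduced the adaptive version of the problem, where each seed returns some feedback before the next one is chosen. Under \emph{full-adoption} feedback the entire cascade of the seed is revealed, and the adaptive greedy algorithm is a $1-\frac1e$ approximation of the best adaptive policy. Under \emph{myopic} feedback only the outgoing edges of the seed are revealed. Adaptive submodularity, on which that guarantee rests, then fails.

The first constant factor for myopic feedback is due to Peng and Chen~\cite{PC}. They placed the approximation factor of both the non-adaptive and the adaptive greedy algorithm, with respect to the adaptive optimum, between $\frac14\left(1-\frac1e\right)\approx0.158$ and $\frac{e^2+1}{(e+1)^2}\approx0.607$. D'Angelo, Poddar, and Vinci~\cite{DPV} then compared each greedy step with a random node drawn from the selection probabilities of an optimal policy. They stated the factors $\frac12\left(1-\frac1e\right)\approx0.316$ for the non-adaptive algorithm and $1-\frac1{\sqrt e}\approx0.393$ for the adaptive one, and posed the gap with $0.607$ as an open problem. To our knowledge, neither end has been improved since. A recent paper~\cite{AH} still reports $1-\frac1{\sqrt e}$ as the best known guarantee.

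\subsection*{Our Contribution}
All results concern the IC model on directed graphs with myopic feedback. They hold for both greedy algorithms, with exact marginal gains and any rule for breaking ties.

We first show that the factors of~\cite{DPV} cannot be raised above
\[
1-2^{-1/5}e^{-7/10}\approx0.5677
\]
(Theorem~\ref{thm:upper}). The instances are acyclic, and their paths have at most three edges. A good policy first seeds some nodes to learn which targets they miss, and then covers the missed targets. The greedy algorithms are led to activate the same nodes indirectly, and so they learn nothing.

We then show that both algorithms achieve a factor $\rho>0.42$, where $\rho\approx0.4205$ is defined by
\begin{equation}\label{eq:rho}
\int_0^{\rho}\frac{du}{1-u+u\ln u}=1
\end{equation}
(Theorem~\ref{thm:lower}). The two bounds do not match, and the exact factor remains open.

Theorem~\ref{thm:lower} also repairs the main results of~\cite{DPV}. Their proofs use the claim that giving a seed a second chance to influence its neighbours at most doubles its marginal gain. This is false for a node that the previous seeds already activate. Theorem~\ref{thm:simple} shows that the resulting recurrence for the adaptive greedy algorithm is false too, and stays false if its constant $\frac12$ is replaced by any other positive constant. Together, Theorems~\ref{thm:simple} and~\ref{thm:lower} determine the worst-case progress of one step within a factor of two. When greedy holds a fraction $y$ of the optimum, its next seed adds at least a fraction $\frac{(1-y)^2}{2k}$, and it may add only about $\frac{(1-y)^2}{k}$. They also show that $\Theta(k/\varepsilon)$ greedy seeds are sufficient, and in the worst case necessary, to reach a $1-\varepsilon$ fraction of the optimum with $k$ seeds.

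Our main tool is an inequality about an arbitrary myopic policy (Lemma~\ref{lem:cover}). Let $x_v$ be the probability that the policy selects $v$, and let $R_z$ be the random set of nodes from which influence can reach a node $z$. Then, for every $s\ge0$,
\[
\E\Big[\min\Big\{\sum_{v\in R_z}x_v,\ s\Big\}\Big]\ \ge\ (1-e^{-s})\cdot\PP[\text{the policy reaches }z].
\]

\subsection*{Related Work}
\subparagraph*{Adaptive Influence Maximization.}
Peng and Chen~\cite{PC} also proved that the myopic adaptivity gap, the largest ratio between the adaptive and the non-adaptive optimum, lies in $\left[\frac e{e-1},4\right]$. They further showed that the worst-case factor of the adaptive greedy algorithm is at most that of the non-adaptive one. Chen et al.~\cite{CPST} compared the two algorithms on the same instance, and found that the adaptive one can be worse by a factor $1-\frac1e$ but no more. For adaptivity gaps under full-adoption feedback, see~\cite{AH} and the references there. For items with independent states and a monotone submodular objective, adaptive greedy achieves $1-\frac1e$ under a cardinality constraint~\cite{AN}.

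\subparagraph*{Related Techniques.}
Our construction builds on three ideas of~\cite{PC}: attracting greedy to nodes that activate the good seeds at random, hiding the feedback of a node behind a deterministic edge, and providing one node for each subset of targets. We combine them with the classical grid on which greedy coverage takes the columns instead of the rows, which is used for instance in~\cite{CPST}. What is new is that the rows are attached to the seeds that repair the misses of the first round, together with a three-phase schedule that keeps greedy away from all the good seeds.

In our analysis, the comparison of a greedy step with the selection probabilities of a policy comes from~\cite{DPV}. The sets $R_z$ are the reverse reachable sets of Borgs et al.~\cite{BBCL}. Running the policy on an independent copy of the live-edge graph follows~\cite{PC,DPV}, and a similar resampling is standard for decision trees~\cite{OSSS}. Our stopping argument is in the spirit of Lenglart's inequality~\cite{Len}. None of our proofs relies on a result of these papers.

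\subsection*{Organization of the Paper}
Section~\ref{sec:overview} presents a small example and locates the error in the earlier analysis. Section~\ref{sec:prel} gives the definitions. Section~\ref{sec:upper} proves the upper bound on the approximation factor, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:future} lists open problems. The lemmas are proved in the appendix.

\section{Overview of the Approach: Activation without Observation}\label{sec:overview}
Let $OPT_A(G,k)$ be the largest expected spread of an adaptive policy with $k$ seeds in a graph $G$. Let $GR(G,t)$ be the expected spread of either greedy algorithm after $t$ steps.

A node that is certainly active has zero marginal gain, so greedy has no reason to seed it. Under myopic feedback, however, seeding it is the only way to see whom it influences. The next theorem isolates this effect.

\begin{theorem}\label{thm:simple}
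For every $y\in(0,1)$ there is a sequence of instances $(G,k)$, with $k\to\infty$, on which both greedy algorithms satisfy
\[
\frac{GR(G,1)}{OPT_A(G,k)}\to y
\qquad\text{and}\qquad
k\cdot\frac{GR(G,2)-GR(G,1)}{OPT_A(G,k)}\to(1-y)^2 .
\]
If $y=1-\frac1{2c}$ for an integer $c\ge1$, then also $\frac{GR(G,ck)}{OPT_A(G,k)}\to1-\frac1{4c}$.
\end{theorem}
\begin{proof}
The graph has two nodes $d,h$ and $N$ targets. The edge $(d,h)$ has probability $1$, and $h$ has an edge of probability $y$ to each target. Let $k=\lceil(1-y)N\rceil+1$ and let $N\to\infty$.

A policy can seed $h$, and then up to $k-1$ of the targets that $h$ has missed. The number of missed targets has mean $(1-y)N$ and standard deviation at most $\sqrt N/2$. Hence $N-\sqrt N/2\le OPT_A(G,k)\le N+2$.

Both greedy algorithms start with $d$, whose spread $2+yN$ is the largest. Afterwards $h$ has gain $0$ and each unseeded target has gain $1-y$. Neither $d$ nor a target reveals a random edge. Thus
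\[
GR(G,t)=2+yN+(t-1)(1-y)\qquad\text{for }1\le t\le N+1,
\]
which gives the first two limits. If $y=1-\frac1{2c}$, then $ck\le N+1$ for large $N$, and the third limit is $y+c(1-y)^2=1-\frac1{4c}$.
\end{proof}

\begin{remark}
We use the numbering of the arXiv version of~\cite{DPV}. Its Lemmas~6 and~11 state that the marginal gain of a node at most doubles when its outgoing edges get two independent chances. In the graph above, once $d$ is a seed, $h$ has gain $0$ with one chance and $y(1-y)N$ with two. So both lemmas fail. They are used in the proofs of Theorems~2 and~3 of that paper. The latter proof derives, for the adaptive greedy algorithm and $t<k$,
\[
GR(G,t+1)-GR(G,t)\ge\frac1{2k}\big(OPT_A(G,k)-GR(G,t)\big).
\]
By our Theorem~\ref{thm:simple}, this fails at $t=1$ when $y>\frac12$ and $N$ is large, and it fails by an unbounded factor as $y\to1$. The result of~\cite{DPV} on stochastic submodular maximization does not use these lemmas.
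\end{remark}

With $k$ seeds, greedy still obtains about $y+(1-y)^2\ge\frac34$ of the optimum in this example, since it collects the whole spread of $h$ in one step. In Section~\ref{sec:upper} we replace $h$ by many nodes, which greedy activates slowly and incompletely.

\section{Adaptive Influence Maximization with Myopic Feedback: Preliminaries}\label{sec:prel}
\subparagraph*{Independent Cascade Model.}
We write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. An \emph{influence graph} $G=(V,E,p)$ is a finite directed graph without loops, with a probability $p_e\in[0,1]$ on each edge. The \emph{live-edge graph} $\bm L\subseteq E$ contains each edge $e$ independently with probability $p_e$, and its edges are called \emph{live}. For $z\in V$, let $R_z\subseteq V$ be the set of nodes with a live path to $z$, including $z$. A set $S\subseteq V$ \emph{reaches} $z$ if $S\cap R_z\ne\emptyset$. The expected spread of $S$ and the marginal gain of a node $v$ are
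\[
\sigma(S):=\sum_{z\in V}\PP[S\cap R_z\neq\emptyset],\qquad
\Delta_S(v):=\sigma(S\cup\{v\})-\sigma(S).
\]

\subparagraph*{Adaptive Policies.}
A \emph{policy} $\pi$ selects seeds one at a time. After selecting $v$ it learns which edges leaving $v$ are live, and each choice is a function of what has been learned so far. Randomization does not increase the optimum, so we take policies to be deterministic. Let $S_\pi$ be the random set of selected seeds, and let
\[
\sigma(\pi):=\sum_{z\in V}\PP[S_\pi\cap R_z\ne\emptyset],\qquad x_v:=\PP[v\in S_\pi],\qquad x(U):=\sum_{v\in U}x_v .
\]
The \emph{adaptive optimum} $OPT_A(G,k)$ is the maximum of $\sigma(\pi)$ over the policies that always select at most $k$ seeds. These policies satisfy $x(V)\le k$.

\subparagraph*{Greedy Algorithms.}
The \emph{non-adaptive greedy algorithm} starts from $S=\emptyset$ and repeatedly adds a node $v\notin S$ that maximizes $\Delta_S(v)$. The \emph{adaptive greedy algorithm} does the same, with marginal gains conditioned on the feedback of its previous seeds. Gains are computed exactly, and ties are broken by an arbitrary fixed rule. Every statement about $GR(G,t)$ applies to each of the two algorithms. The \emph{approximation factor} of an algorithm is the infimum of $GR(G,k)/OPT_A(G,k)$ over all $G$ and all $1\le k\le|V|$.

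\section{The Inefficiency of the Greedy Algorithms}\label{sec:upper}
In this section we improve the upper bound $\frac{e^2+1}{(e+1)^2}$ of~\cite{PC}.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there are a budget $k$ and an acyclic influence graph $G$, whose paths have at most three edges, on which both greedy algorithms satisfy
\[
GR(G,k)\le\left(1-2^{-1/5}e^{-7/10}+\varepsilon\right)OPT_A(G,k).
\]
\end{theorem}

The proof is in Subsection~\ref{sub:upperproof}. We first define a schedule of probabilities, and then a graph on which greedy follows it. Let $m$ be a large integer and let $k:=7m$.

\subparagraph*{The Schedule.}
Set $a_0=b_0=1$. For $t\in[k]$, the phase of step $t$ and two probabilities $\alpha_t,\gamma_t$ are given by the following table.
\[
\begin{array}{c|c|c|c}
\text{phase}&\text{condition}&\alpha_t&\gamma_t\\\hline
1& a_{t-1}>1/2&1/(2m)&0\\
2& 1/4<a_{t-1}\le1/2&1/(6m)&0\\
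3& a_{t-1}\le1/4&0&1/(10m)
\end{array}
\]
We then set $a_t:=(1-\alpha_t)a_{t-1}$ and $b_t:=(1-\gamma_t)b_{t-1}$. Let $t_1$ and $t_2$ be the last steps of phases 1 and 2. As $m\to\infty$, phase 1 lasts $(2\ln2+o(1))m$ steps and phase 2 lasts $(6\ln2+o(1))m$ steps. Since $8\ln2<7$, all three phases occur for large $m$, and
\begin{equation}\label{eq:limits}
a_{t_1}\to\tfrac12,\qquad a_{t_2-1}\to\tfrac14,\qquad a_k=a_{t_2}\to\tfrac14,\qquad b_k\to e^{-(7-8\ln2)/10}.
\end{equation}

\subparagraph*{The Influence Graph.}
Let $N$ be a positive integer for which all the cardinalities below are integers. Since each $a_t$ is rational, there are arbitrarily large such $N$. The graph $G$ has the following nodes and edges.
\begin{itemize}
\item \emph{Main targets.} A set $M$ of $N$ nodes, divided into $2m$ blocks of equal size.
\item \emph{Side targets.} For each step $t$ of phase 2, a \emph{column} $C_t$ of $N(a_{t-1}-a_t)$ new nodes. Each column other than $C_{t_2}$ is divided equally among $5m$ disjoint \emph{rows} $W_1,\dots,W_{5m}$. The nodes of $C_{t_2}$ belong to no row.
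\item \emph{Probes.} For each block, one node with an edge of probability $\frac12$ to every main target of the block.
\item \emph{Finishers.} For each $i\in[5m]$ and each $I\subseteq M$ with $|I|=\frac N{10m}$, a node $f_{i,I}$ with an edge of probability $1$ to every node of $I\cup W_i$.
\item \emph{Relays.} For each $t\in[k]$, a node $h_t$ with an edge of probability $\alpha_t$ to every probe and an edge of probability $\gamma_t$ to every main target.
\item \emph{Decoys.} For each $t\in[k]$, a node $d_t$ with edges of probability $1$ to $h_t$, to $\ell_t:=3m(k+1-t)$ private leaves, and, if $t$ is in phase 2, to every node of $C_t$.
\end{itemize}
The graph is acyclic, and its longest paths have the form decoy, relay, probe, main target. The private leaves only serve to break ties.

The first lemma says that both greedy algorithms spend their entire budget on the decoys.

\begin{lemma}\label{lem:decoys}
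For every $t\in[k]$, the node $d_t$ is the unique maximizer of $\Delta_{\{d_1,\dots,d_{t-1}\}}(\cdot)$. Both greedy algorithms select $d_1,\dots,d_k$.
\end{lemma}

A good policy instead seeds the $2m$ probes, and then $5m$ finishers aimed at the main targets that the probes have missed. These finishers also cover all the rows, at no further cost.

\begin{lemma}\label{lem:policy}
We have $OPT_A(G,k)\ge N(1+a_{t_1}-a_{t_2-1})-\sqrt N/2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sub:upperproof}
By Lemma~\ref{lem:decoys}, $GR(G,k)=\sigma(\{d_1,\dots,d_k\})$. The decoys leave each probe inactive with probability $a_k$, so they miss each main target with probability $b_k(1+a_k)/2$. They reach all the $N(a_{t_1}-a_{t_2})$ side targets and no finisher. The number of probes, relays, decoys and leaves does not depend on $N$. Thus, for fixed $m$, Lemma~\ref{lem:policy} gives
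\[
\limsup_{N\to\infty}\frac{GR(G,k)}{OPT_A(G,k)}\le\frac{1-b_k(1+a_k)/2+a_{t_1}-a_{t_2}}{1+a_{t_1}-a_{t_2-1}} .
\]
By \eqref{eq:limits}, as $m\to\infty$ the right-hand side tends to
\[
\frac{\frac54-\frac58\cdot2^{4/5}e^{-7/10}}{\frac54}=1-2^{-1/5}e^{-7/10}.
\]
It remains to choose first $m$ and then $N$ large enough. \qed

\section{The Efficiency of the Greedy Algorithms}\label{sec:lower}
For $u,y\in[0,1]$ define
\[
\varphi(u):=1-u+u\ln u,\qquad T(y):=\int_0^y\frac{du}{\varphi(u)},
\]
with $\varphi(0)=1$. The function $\varphi$ is decreasing and convex. Since $\varphi(1)=\varphi'(1)=0$, $\varphi''(u)=1/u\ge1$ and $\ln u\le u-1$, we have
\begin{equation}\label{eq:phi}
\tfrac12(1-u)^2\le\varphi(u)\le(1-u)^2 .
\end{equation}
In particular $T$ increases from $T(0)=0$ to $T(1)=\infty$, and \eqref{eq:rho} has a unique solution $\rho$.

\begin{theorem}\label{thm:lower}
Let $G$ be an influence graph with $n$ nodes and let $k\in[n]$. For either greedy algorithm (under IC and myopic feedback), let $y_t:=\min\{1,GR(G,t)/OPT_A(G,k)\}$. Then
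\begin{equation}\label{eq:step}
GR(G,t+1)-GR(G,t)\ge\frac{\varphi(y_t)}k\cdot OPT_A(G,k)\qquad\text{for }0\le t<n,
\end{equation}
and $T(y_t)\ge t/k$ for $0\le t\le n$. In particular, $y_k\ge\rho>0.42$, and $y_t\ge\frac t{t+2k}$ for $0\le t\le n$.
\end{theorem}

The proof is in Subsection~\ref{sub:lowerproof}. Most of the work concerns one policy $\pi$ and one node $z\in V$, which we now fix. We write
\[
R:=R_z,\qquad P_z:=\PP[S_\pi\cap R\ne\emptyset].
\]
We add to the graph a \emph{root} $r\notin V$ and an edge $(z,r)$ of probability $1$. The root is never a seed, and a seed set reaches $r$ exactly when it reaches $z$.

We would like to reveal the nodes of $R$ one at a time, and to treat $x(R)$ as a sum of random jumps. The graph may have cycles, so an edge leaving $v$ may become relevant after $v$ is already known to be in $R$. We therefore allow a node to be examined several times, with decreasing weights.

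\subparagraph*{Backward Exploration.}
The exploration maintains a set $F$ of \emph{inspected} edges, whose states in $\bm L$ are known. Initially $F=\emptyset$. An edge $(v,w)\notin F$ is \emph{available} if $F\cap\bm L$ contains a path from $w$ to $r$ that avoids $v$. The path may have no edges, when $w=r$. The \emph{weight} of a node $v$ is
\[
x_v\prod_{(v,w)\in F}(1-p_{vw}).
\]
As long as some edge is available, we perform a round. In round $i=1,2,\dots$ we choose, among the nodes with an available outgoing edge, a node $v_i$ of \emph{minimum weight}, with ties broken by a fixed order. We then inspect the set $B_i$ of all its available outgoing edges. An available edge stays available until it is inspected, and there are at most $|E|+1$ rounds.

Let $\mu_i$ be the weight of $v_i$ at the start of round $i$. Let $\xi_i=1$ if $B_i$ contains a live edge, and $\xi_i=0$ otherwise. Put
\[
\beta_i:=1-\prod_{e\in B_i}(1-p_e),\qquad Z_i:=\sum_{j\le i}\mu_j\xi_j,
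\]
and let $Z$ be the final value of $Z_i$. Let $F_i$ be the set of edges inspected in the first $i$ rounds, and let $\mathcal F_i$ be the information revealed in these rounds. Then $v_i$, $B_i$, $\mu_i$ and $\beta_i$ are determined by $\mathcal F_{i-1}$, and $\E[\xi_i\mid\mathcal F_{i-1}]=\beta_i$. Round $j$ lowers the weight of $v_j$ by $\mu_j\beta_j$. Hence, for every $v$ and $i$,
\begin{equation}\label{eq:tele}
\sum_{j\le i:\ v_j=v}\mu_j\beta_j=x_v\Big(1-\prod_{(v,w)\in F_i}(1-p_{vw})\Big).
\end{equation}

Although a node can contribute to $Z$ more than once, its total contribution is correct on average.

\begin{lemma}\label{lem:unbiased}
We have $\E[Z\mid R]=x(R)$.
\end{lemma}

\subsection{From the Adaptive Policy to the Exploration}
The exploration depends on $\pi$ only through the numbers $x_v$. Still, we can interrupt it at any time and obtain a bound on the probability that $\pi$ reaches $z$.

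\begin{lemma}\label{lem:hybrid}
Let $\tau\ge0$ be a stopping time for $(\mathcal F_i)$ that does not exceed the number of rounds. Let $A_\tau$ be the set of edges available after $\tau$ rounds. Then
\[
P_z\le\E[Z_\tau]+\PP[A_\tau\cap\bm L\neq\emptyset].
\]
\end{lemma}

We interrupt just before the first round that could raise $Z_i$ above a threshold $s$. Because the lightest node is always taken first, any live available edge then forces $Z>s$.

\begin{lemma}\label{lem:tail}
For every $s\ge0$, we have $P_z\le\E[\min\{Z,s\}]+\PP[Z>s]$.
\end{lemma}

\subsection{From the Exploration to the Marginal Gains}
Lemma~\ref{lem:tail} is a differential inequality in $s$. Solving it and applying Lemma~\ref{lem:unbiased} gives our main inequality.

\begin{lemma}\label{lem:cover}
For every influence graph, policy $\pi$, node $z$ and $s\ge0$, we have
\[
\E[\min\{x(R_z),s\}]\ge(1-e^{-s})\,\PP[S_\pi\cap R_z\ne\emptyset].
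\]
\end{lemma}

Summing over the nodes $z$, we find that every seed set either has a large spread or can be improved substantially by one node.

\begin{lemma}\label{lem:gain}
For every influence graph, policy $\pi$ with at most $k$ seeds, set $S\subseteq V$ and $s\ge0$, we have
\[
k\cdot\max_{v\in V}\Delta_S(v)+s\cdot\sigma(S)\ge(1-e^{-s})\,\sigma(\pi).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sub:lowerproof}
Let $\pi$ be an optimal policy for $(G,k)$, and fix $0\le t<n$. We claim that, for every $s\ge0$,
\begin{equation}\label{eq:linear}
k\big(GR(G,t+1)-GR(G,t)\big)+s\cdot GR(G,t)\ge(1-e^{-s})\,OPT_A(G,k).
\end{equation}
For the non-adaptive algorithm, this is Lemma~\ref{lem:gain} applied to its first $t$ seeds.

For the adaptive algorithm, condition on the history $\psi$ of its first $t$ steps, which consists of a seed set $S$ and the states of the edges leaving $S$. All other edges keep their independent distributions. So the conditional law of $\bm L$ is that of an influence graph $G_\psi$, in which the edges leaving $S$ have probability $0$ or $1$. Apply Lemma~\ref{lem:gain} to $G_\psi$, the set $S$, and the same policy $\pi$ run from the beginning. In $G_\psi$, the three quantities $\max_v\Delta_S(v)$, $\sigma(S)$ and $\sigma(\pi)$ are the conditional expectations, given $\psi$, of the next greedy gain, of the current greedy spread, and of the spread of $\pi$. Taking the expectation over $\psi$ proves \eqref{eq:linear}.

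If $0<y_t<1$, the choice $s=\ln(1/y_t)$ in \eqref{eq:linear} gives \eqref{eq:step}. If $y_t=0$ we let $s\to\infty$, and if $y_t=1$ then \eqref{eq:step} is trivial.

If $y_{t+1}=1$, then $T(y_{t+1})=\infty$. Otherwise, by \eqref{eq:step} and since $\varphi$ is decreasing,
\[
T(y_{t+1})-T(y_t)\ge\frac{y_{t+1}-y_t}{\varphi(y_t)}\ge\frac1k .
\]
As $y_0=0$, we obtain $T(y_t)\ge t/k$ for all $t\le n$, and so $y_k\ge\rho$. The inequality $\rho>0.42$ is checked at the end of the appendix. Finally, \eqref{eq:phi} gives $T(y)\le\frac{2y}{1-y}$ for $y<1$, and therefore $y_t\ge\frac t{t+2k}$. \qed

\begin{remark}
The bound $\frac{2e}{e-1}$ on the adaptivity gap stated in~\cite{DPV} was deduced from the factor $\frac12\left(1-\frac1e\right)$. It remains valid, because Theorem~\ref{thm:lower} applied to the non-adaptive algorithm bounds the gap by $1/\rho<2.39$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:future}
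Under independent cascade and myopic feedback, the approximation factors of both greedy algorithms lie between $\rho>0.42$ and $1-2^{-1/5}e^{-7/10}<0.568$. With $ck$ seeds, for an integer $c\ge1$, the worst-case fraction of $OPT_A(G,k)$ that they miss lies between $\frac1{4c}$ and $\frac2{c+2}$.

The main open problem is to find the exact factors, and to decide whether they are equal. Theorem~\ref{thm:simple} limits one natural approach. Any continuous function that can replace $\varphi$ in \eqref{eq:step} is at most $(1-y)^2$, and the solution of $y'=(1-y)^2$ with $y(0)=0$ has $y(1)=\frac12$. For large $k$, iterating an inequality of this form therefore cannot give a factor above $\frac12$. To go further, one would have to relate the marginal gains of the same node at different steps. It would also be interesting to know the best function that can replace $1-e^{-s}$ in Lemma~\ref{lem:cover}.

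\appendix
\section{Missing Proofs from Section~\ref{sec:upper}}
\subsection*{Proof of Lemma~\ref{lem:decoys}}
Fix $t\in[k]$, and let $S=\{d_1,\dots,d_{t-1}\}$, $a=a_{t-1}$ and $b=b_{t-1}$. Under $S$, a probe is inactive with probability $a$. Independently, a main target has no live edge from $h_1,\dots,h_{t-1}$ with probability $b$. So a main target is unreached with probability $b(1+a)/2$, and it is unreached while the edge from its probe is live with probability $ab/2$.

The \emph{target gain} of a node $v$ is the part of $\Delta_S(v)$ that comes from main and side targets. Define
\[
g:=\max\left\{\frac{Nab}{4m},\ \frac{Nb(1+a)}{20m}\right\}.
\]
If $t$ is in phase 1 or 2, then $b=1$ and $a>\frac14$, so $g=\frac{Na}{4m}$. If $t$ is in phase 3, then $a\le\frac14$, so $g=\frac{Nb(1+a)}{20m}$. We show that $d_t$ has target gain $g$, and that no probe, finisher, decoy or relay has more.

\emph{Probes.} A probe has target gain $\frac N{2m}\cdot\frac{ab}2\le g$.

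\emph{Finishers.} The unreached nodes of the rows form the columns $C_j$ with $\max\{t,t_1+1\}\le j<t_2$. Their number is at most $N(a-a_{t_2-1})^+\le N(a-\frac14)^+$, and they are divided equally among the rows. So a finisher has target gain at most
\[
\frac N{10m}\cdot\frac{b(1+a)}2+\frac N{5m}\Big(a-\frac14\Big)^+ .
\]
In phases 1 and 2 this is $\frac N{20m}(1+a+4a-1)=g$. In phase 3 the second term vanishes, and the first is $g$.

\emph{Decoys.} Consider $d_j$ with $j\ge t$.
\begin{itemize}
\item If $j$ is in phase 1, then so is $t$, and the target gain is $\alpha_j\cdot\frac{Na}2=\frac{Na}{4m}=g$.
\item If $j$ is in phase 2, then $t$ is in phase 1 or 2, and the target gain is
\[
\alpha_j\cdot\frac{Na}2+|C_j|=\frac{Na}{12m}+\frac{Na_{j-1}}{6m}\le\frac{Na}{4m}=g,
\]
with equality if $j=t$.
\item If $j$ is in phase 3, the target gain is $\gamma_j\cdot\frac{Nb(1+a)}2=\frac{Nb(1+a)}{20m}\le g$, with equality if $j=t$.
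\end{itemize}

\emph{Relays.} For $j\ge t$, the target gain of $h_j$ is at most that of $d_j$. For $j<t$, the relay $h_j$ is already active and has gain $0$.

We now add the nodes that are not targets. The decoy $d_t$ gains itself, its relay and its leaves, so
\[
\Delta_S(d_t)\ge g+2+\ell_t\ge g+2+3m .
\]
A decoy $d_j$ with $j>t$ has $\Delta_S(d_j)\le g+2+\ell_j+2m<g+2+\ell_t$. A relay has gain at most $g+1+2m$. A probe or a finisher has gain at most $g+1$. A target or a leaf has gain at most $1$. Hence $d_t$ is the unique maximizer.

By induction, the non-adaptive algorithm selects $d_1,\dots,d_k$. Every edge leaving a decoy has probability $1$, so conditioning on the feedback of decoys changes no marginal gain. The adaptive algorithm therefore makes the same choices. \qed

\subsection*{Proof of Lemma~\ref{lem:policy}}
Seed the $2m$ probes. Their feedback reveals the set $U$ of main targets that they do not reach, and $|U|$ is binomial with parameters $N$ and $\frac12$. Choose sets $I_1,\dots,I_{5m}\subseteq M$ of size $\frac N{10m}$ whose union contains $\min\{|U|,N/2\}$ nodes of $U$, and seed $f_{i,I_i}$ for every $i\in[5m]$. This uses $7m=k$ seeds. The expected number of unreached main targets is at most $\E[(|U|-N/2)^+]\le\sqrt N/2$. All the rows are reached, and they contain $N(a_{t_1}-a_{t_2-1})$ nodes. \qed

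\section{Missing Proofs from Section~\ref{sec:lower}}
\subsection*{Proof of Lemma~\ref{lem:unbiased}}
Fix $v\in V$, and let $Z^v:=\sum_{i:\,v_i=v}\mu_i\xi_i$. Let $\bm L_{-v}$ denote the states of the edges that do not leave $v$. Let $Q$ be the set of nodes, including $r$, with a live path to $r$ that avoids $v$. The set $Q$ is determined by $\bm L_{-v}$, and $v\in R$ if and only if some edge from $v$ to $Q$ is live.

The edges leaving $v$ that are eventually inspected are exactly those that enter $Q$. Indeed, if $(v,w)$ becomes available, then $w\in Q$. Conversely, let $(v,w)$ be an edge with $w\in Q$. Put it in front of a simple live path from $w$ to $r$ that avoids $v$. This gives a simple path whose edges, except possibly the first, are live. If some edge of this path were uninspected at the end of the exploration, the last such edge would be available, a contradiction.

In a round with $v_i=v$, the edges of $B_i$ leave $v$ and have not been inspected before. So $\xi_i$ has mean $\beta_i$ even when we condition on both $\mathcal F_{i-1}$ and $\bm L_{-v}$. With \eqref{eq:tele}, this gives
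\[
\E[Z^v\mid\bm L_{-v}]=x_v\Big(1-\prod_{(v,w):\,w\in Q}(1-p_{vw})\Big)=x_v\,\PP[v\in R\mid\bm L_{-v}].
\]
Since $Z^v=0$ whenever $v\notin R$, it follows that
\[
\E\big[Z^v\mid\bm L_{-v},\one[v\in R]\big]=x_v\one[v\in R].
\]
The pair $(\bm L_{-v},\one[v\in R])$ determines $R$. If $v\notin R$, then $R=Q\setminus\{r\}$. Otherwise $R$ also contains the nodes with a live path to $v$, and a simple path to $v$ uses no edge leaving $v$. Hence $\E[Z^v\mid R]=x_v\one[v\in R]$. Summing over $v$ proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem:hybrid}}
Let $\hat{\bm L}$ be an independent copy of $\bm L$, and let $\hat S$ be the set of seeds that $\pi$ selects when its feedback comes from $\hat{\bm L}$. Define a hybrid live-edge graph $\bm H$: the edges leaving $\hat S$ take their states from $\hat{\bm L}$, and all other edges take their states from $\bm L$. Given the run of $\pi$, the edges that it has not observed are independent with their original probabilities. Replacing them by an independent copy does not change their law. Thus $(\hat S,\bm H)$ is distributed as $(S_\pi,\bm L)$, and
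\[
P_z=\PP[\bm H\text{ contains a path from }\hat S\text{ to }r].
\]

Run the exploration on $\bm L$. Suppose that $\bm H$ contains a path from $\hat S$ to $r$, and take a shortest one. It is simple, it has at least one edge, and only its first node is in $\hat S$. So its first edge is in $\hat{\bm L}$, and all its other edges are in $\bm L$. If the path has an edge outside $F_\tau$, consider the last such edge. The rest of the path lies in $F_\tau\cap\bm L$ and avoids the node that this edge leaves, so the edge belongs to $A_\tau$. Therefore at least one of the following events occurs:
\begin{itemize}
\item[(i)] some $v\in\hat S$ has an outgoing edge in $F_\tau\cap\hat{\bm L}$;
\item[(ii)] $A_\tau\cap\bm H\ne\emptyset$.
\end{itemize}
We bound both probabilities given $\mathcal F_\tau$. This conditioning fixes $F_\tau$ and $A_\tau$. The edges of $\hat{\bm L}$, and the edges of $\bm L$ outside $F_\tau$, remain independent with their original probabilities.

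\emph{Event (i).} The policy sees the edges leaving $v$ only after it has selected $v$. So the event $v\in\hat S$ is determined by the other edges of $\hat{\bm L}$, and it is independent of the edges leaving $v$. By a union bound and \eqref{eq:tele},
\[
\PP[\text{(i)}\mid\mathcal F_\tau]\le\sum_{v\in V}x_v\Big(1-\prod_{(v,w)\in F_\tau}(1-p_{vw})\Big)=\sum_{i\le\tau}\mu_i\beta_i .
\]
The event $i\le\tau$ is determined by $\mathcal F_{i-1}$, and $\E[\xi_i\mid\mathcal F_{i-1}]=\beta_i$. So the right-hand side has expectation $\E[Z_\tau]$.

\emph{Event (ii).} For a fixed set of edges $A$, the restriction of $\bm H$ to $A$ is a function of $\hat{\bm L}$ and of the restriction of $\bm L$ to $A$. Since $A_\tau$ is disjoint from $F_\tau$, the conditioning does not change the joint law of these two arguments for $A=A_\tau$. Without conditioning, $\bm H$ has the same law as $\bm L$. Hence
\[
\PP[\text{(ii)}\mid\mathcal F_\tau]=1-\prod_{e\in A_\tau}(1-p_e)=\PP[A_\tau\cap\bm L\ne\emptyset\mid\mathcal F_\tau].
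\]
Adding the two bounds and taking expectations proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem:tail}}
Let $\tau$ be the first $i\ge0$ such that either the exploration ends after $i$ rounds or $Z_i+\mu_{i+1}>s$. This is a stopping time, since $\mu_{i+1}$ is determined by $\mathcal F_i$. We have $Z_0=0$, and if $\tau\ge1$ then $Z_\tau\le Z_{\tau-1}+\mu_\tau\le s$. Thus $Z_\tau\le\min\{Z,s\}$. By Lemma~\ref{lem:hybrid}, it suffices to show that $A_\tau\cap\bm L\ne\emptyset$ implies $Z>s$.

Suppose that $A_\tau$ contains a live edge. Then the exploration has not ended, so $Z_\tau+\mu_{\tau+1}>s$. The live edge is eventually inspected, so there is a first round $j>\tau$ with $\xi_j=1$. In rounds $\tau+1,\dots,j-1$ no live edge is found, and hence no new edge becomes available. A node chosen in one of these rounds is left without available edges, and so it differs from $v_j$. It follows that $v_j$ already had an available edge at the start of round $\tau+1$, and that its weight at that time was $\mu_j$. Since $v_{\tau+1}$ has minimum weight, $\mu_j\ge\mu_{\tau+1}$. Therefore $Z\ge Z_\tau+\mu_j>s$. \qed

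\subsection*{Proof of Lemma~\ref{lem:cover}}
Let $\Gamma(s):=\E[\min\{Z,s\}]=\int_0^s\PP[Z>u]\,du$. As $Z$ takes finitely many values, $\Gamma$ is continuous and piecewise linear. By Lemma~\ref{lem:tail}, at all but finitely many points,
\[
\big(e^s\Gamma(s)\big)'=e^s\big(\Gamma(s)+\PP[Z>s]\big)\ge e^sP_z .
\]
Since $\Gamma(0)=0$, integration gives $\Gamma(s)\ge(1-e^{-s})P_z$. The function $\min\{\cdot,s\}$ is concave, so Lemma~\ref{lem:unbiased} and Jensen's inequality give
\[
\E[\min\{x(R),s\}]=\E\big[\min\{\E[Z\mid R],s\}\big]\ge\Gamma(s)\ge(1-e^{-s})P_z ,
\]
as required. \qed

\subsection*{Proof of Lemma~\ref{lem:gain}}
We have $\Delta_S(v)=\sum_{z\in V}\PP[v\in R_z,\ S\cap R_z=\emptyset]$ and $x(V)\le k$. Hence
\begin{align*}
k\max_{v\in V}\Delta_S(v)+s\,\sigma(S)
&\ge\sum_{v\in V}x_v\Delta_S(v)+s\,\sigma(S)\\
&=\sum_{z\in V}\E\big[x(R_z)\one[S\cap R_z=\emptyset]+s\,\one[S\cap R_z\ne\emptyset]\big]\\
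&\ge\sum_{z\in V}\E[\min\{x(R_z),s\}]\\
&\ge(1-e^{-s})\,\sigma(\pi),
\end{align*}
where the last step is Lemma~\ref{lem:cover}. \qed

\subsection*{Proof that $\rho>0.42$}
We show that $T(0.42)<1$. The convex function $\varphi$ lies above its tangent at $0.03$, so $\varphi(u)\ge0.97-3.507u$. Hence
\[
\int_0^{0.06}\frac{du}{\varphi(u)}\le\frac1{3.507}\ln\frac{0.97}{0.75958}<0.0698 .
\]
Next, $(1/\varphi)''(u)$ has the sign of $2u\ln^2u-\varphi(u)$, and $2u\ln^2u$ is unimodal on $(0,1)$. Evaluating at the endpoints gives $2u\ln^2u>0.86>\varphi(u)$ on $[0.06,0.3]$, and $2u\ln^2u>0.63>\varphi(u)$ on $[0.3,0.42]$. So $1/\varphi$ is convex on $[0.06,0.42]$, and the trapezoidal rule bounds its integral from above. Its values at $0.06,0.09,\dots,0.42$, rounded up, are
\begin{gather*}
1.297,\quad1.443,\quad1.599,\quad1.769,\quad1.956,\quad2.164,\quad2.396,\\
2.657,\quad2.952,\quad3.288,\quad3.674,\quad4.120,\quad4.638 .
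\end{gather*}
The trapezoidal sum is less than $0.9296$. Therefore $T(0.42)<0.0698+0.9296<1$. \qed
\end{document}
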